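# Finding the Source in Leafless Bounded-Degree Trees: One Entropy That Separates Two Suspects Whenever Any Method Can

Claude

*Autonomous unpublished manuscript*

An epidemic on a heterogeneous network grows unevenly, so the center of the infected set can lie far from its source. We introduce the *exit entropy* of an infected node: half the expected distance between the points at which two independent random walks from that node leave the infected set. All exit entropies are computed in linear time from the infected tree and its boundary edges, with no knowledge of the outbreak's age or of the remaining network.

We analyze this score for the susceptible-infected model with exponential spreading times, on arbitrary infinite trees with degrees between 2 and a constant Δ. It decides between two suspects with vanishing error if and only if some method does, even a method that knows the whole tree and the age up to a factor of two. Its maximizer has error bounded in probability, uniformly over sources and times, on exactly those trees where some estimator does. On spherically symmetric trees with about $r^\alpha$ nodes at depth $r$, it attains the optimal localization exponent at every source position. For a fixed source and age $t$, the localization scale is $t^{(1-\alpha)/(2-\alpha)}$ when $\alpha<1$, $\ln t$ when $\alpha=1$, and bounded when $\alpha>1$.

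CCS Concepts: • **Networks** → **Network algorithms**; • **Mathematics of computing** → **Stochastic processes**

Additional Key Words and Phrases: Source detection, quadratic entropy, effective resistance, message passing

## 1 INTRODUCTION

A rumor or a piece of malware is usually noticed long after its release. An investigator may then know which nodes are infected, but not when they became so. Shah and Zaman [14] formalized the search for the source under the **susceptible-infected (SI)** model and proposed rumor centrality, which is the maximum likelihood rule on regular trees.

Heterogeneity is an obstacle even on trees. A branch may hold many infected nodes because it was reached early, or merely because it grows quickly. Khim and Loh [8] showed that rumor centrality fails on two regular trees of different degrees joined by an edge, and called for estimators that account for unequal degrees. Zhang et al. [17] suggested using an entropy of the infected tree that includes its boundary edges. Their infected tree entropy (ITE) runs in linear time and is analyzed on regular trees and on geometric trees, whose levels grow polynomially.

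On geometric trees, the guarantees of [14, 15, 17] say that an epidemic *started at the root* is traced to the root with probability tending to one. However, any estimator with this property also returns the root when the source is elsewhere (Proposition 2). So the question behind [17] remains: is there one linear-time structural entropy that follows the source, whatever the shape of the tree?

We give such an entropy for leafless trees of bounded degree. The infection has the same speed along every ray, so a branch should be judged by its average infected depth. Averaging with the exit distribution of a random walk leads to the **exit entropy**. The main difficulty is that this distribution depends on the same random boundary that it averages.

For trees with degrees in $[2,\Delta]$ and exponential spreading times, our contributions are as follows.

- **A parameter-free algorithm.** Two passes of messages compute every exit entropy from the data used by ITE.
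- **A guarantee for every tree and every pair of suspects.** Let $D$ be the distance between the suspects minus their effective resistance in a suitably wired network. Exit entropy orders them incorrectly with probability $O(D^{-p})$ for every $p$ (Theorem 1). If $D$ stays bounded and the age is known only within a factor of two, no method has vanishing error (Theorem 2).
- **Global localization.** The error is uniformly bounded in probability whenever any estimator achieves this (Theorem 3). On spherically symmetric geometric trees the estimator has the optimal error exponent, and the threshold for bounded error is $\alpha=1$ (Theorem 4).

**Organization.** Section 2 reviews earlier work. Sections 3 and 4 define the estimator and its algorithm. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

## 2 RELATED WORKS

### 2.1 Source Detection in Networks

Rumor centrality has a positive detection probability on regular expanding trees and on supercritical random trees [14, 15]. Confidence sets of bounded size are known on regular trees [1, 8], and extended stars are treated in [7]. Dawkins et al. [4] construct valid confidence sets on general networks. Yu and Tan [16] use the boundary and a known observation time to approximate the likelihood. To our knowledge, no earlier linear-time score has been shown to match the limits of pairwise detection on every leafless bounded-degree tree.

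Jain et al. [6] use random-walk hitting times as a surrogate for the likelihood. Algebraically, the closest rule to ours is the Gaussian estimator of Pinto et al. [12], which uses timestamps at fixed observers. Exit entropy can be read as that rule with an observer at every uninfected neighbor and all timestamps declared equal. Here the epidemic itself selects the observers, so their analysis does not apply.

### 2.2 Measures of Entropy and Electrical Methods

ITE builds on the structural entropy of Li and Pan [9]. We use Rao's quadratic entropy [13], which measures the diversity of a distribution on a metric space. Standard facts about electrical networks are taken from [10, Chapters 2 and 9].

Weighting a tree's boundary by electrical current goes back at least to Evans et al. [5], where the boundary is deterministic. Our moment bound is in the spirit of Stein's method for concentration [2]. Our converse adapts the idea of perturbing passage times at a small information cost [3, 11].

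## 3 INFORMATION SOURCE ESTIMATOR

### 3.1 Spreading Model

Throughout, $\mathcal G$ is an infinite tree with all degrees in $[2,\Delta]$ and graph distance $d$. Its edges carry independent exponential delays $X_e$ of mean one. For a source $u$, the infection time $T_z$ of a node $z$ is the sum of the delays between $u$ and $z$. The snapshot at time $t$ is $A=A_t=\{z:T_z\le t\}$, with law $\mathbf P_{u,t}$. Its size has all moments, by comparison with a Yule process.

For a finite connected set $S$, let $E(S)$ be the set of edges meeting $S$. Let $\partial S$ consist of those with exactly one endpoint in $S$.

The constants $K$ and $c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\Delta$, on moment orders, and on parameters declared fixed.

### 3.2 Source Detection Problem

An estimator sees $A$ and $E(A)$. As a benchmark, consider an observer who also knows that

- the network is $\mathcal G$;
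- the source is $u$ or $v$, with equal probabilities;
- the age $t$ is uniform on $[8n,16n]$, for a given integer $n\ge1$.

Let $e_n(u,v)$ be the least error probability available to this observer.

### 3.3 Exit Entropy Based Source Estimator

**Definition 1 (Exit Entropy).** For $v\in A$, let $W,W'$ be the first uninfected nodes reached by two independent simple random walks from $v$. Set
$$\Phi(v)=\tfrac12\,\mathbb E\,[d(W,W')\mid A],\qquad \hat v\in\arg\max_{v\in A}\Phi(v).$$
We put $\Phi=-\infty$ outside $A$. Ties may be broken arbitrarily.

Give every edge unit resistance and ground all nodes outside $A$. Let $\theta^v$ be the unit current from $v$ to the ground. Then $|\theta^v_e|$ is the probability that $e$ separates $v$ from $W$, so
$$\Phi(v)=\sum_{e\in E(A)}|\theta_e^v|\,(1-|\theta_e^v|). \tag{1}$$
Thus $\Phi(v)$ is the mean exit distance minus the resistance from $v$ to the ground. For three consecutive infected nodes of a line, the scores are $3/4,\,1,\,3/4$.

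### 3.4 Contrast Between Two Suspects

Let $\Pi=(u=x_0,\dots,x_k=v)$ be a path, and orient all edges away from $u$. The *branch* of an edge consists of that edge and everything below it. A *side edge* has exactly one endpoint $x_{i(e)}$ on $\Pi$, and its branch is a *side branch*.

**Definition 2 (Contrast).** For a finite connected $S\supseteq\Pi$, identify all nodes outside $S$ and set
$$D(S)=k-R_{\rm eff}(u,v).$$
Write $D_n(u,v)$ for $D(S)$ when $S$ consists of the nodes at distance less than $n$ from $\Pi$.

Let $R_e(m)$ be the resistance of the branch of $e$, grounded $m$ edges below the tail of $e$. Then $R_e(1)=1$ and
$$R_e(m)\le R_e(m')\le (m'/m)\,R_e(m)\qquad(m\le m'). \tag{2}$$
The first inequality is Rayleigh monotonicity. For the second, extend the unit current downward and use Thomson's principle, noting that the energy per level of a nonnegative flow is nonincreasing.

A *circulation* is a flow on $E(S)$ with zero divergence on $S$. Let $P$ be the orthogonal projection onto circulations. Its kernel consists of the gradients of potentials vanishing outside $S$. Let $\chi$ be the indicator of the edges of $\Pi$, and put $j=P\chi$. In the next statement, currents are taken in $S$.

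**Proposition 1.**

(a) *We have $j=\chi-\theta^u+\theta^v$ and*
$$D(S)=\|j\|^2=\sum_{e\in\Pi}j_e=\max_{\psi\ne0\text{ circulation}}\frac{\langle\chi,\psi\rangle^2}{\|\psi\|^2}=\min_{f=0\text{ off }S}\|\chi-\nabla f\|^2 .$$

(b) *On $\Pi$, $0\le j_e\le1$. If the resistances of the side branches change by factors in $[1/s,s]$, these values change by factors in $[s^{-3},s^3]$.*

(c) *Off $\Pi$, $|j_e|\le1$, and $\sum_{y\in\partial S}|j_y|\le2$. Let $V_i$ be the potential of $\theta^u-\theta^v$ at $x_i$. Within a side branch at $x_i$, the flow $j$ has one sign, and $|j|$ sums to $|V_i|$ along each route to the ground. If the branch has first edge $e$ and resistance $R_e$, its energy is $|j_eV_i|=V_i^2/R_e$.*

(d) *If $S=A$, then $\Phi(u)-\Phi(v)=D(A)-\sum_{e\in E(A)}j_e$.*

*Proof.* The gradient $\theta^u-\theta^v$ has the same divergence as $\chi$ and has energy $R_{\rm eff}(u,v)$. This gives (a). Part (c) follows from Ohm's law, since $j=\theta^v-\theta^u$ off $\Pi$.

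For (b), cut $e$ at its midpoint. Let $r^-$ and $r^+$ be the resistances from the midpoint to the ground through the parts containing $u$ and $v$. Let $q^-$ and $q^+$ be the probabilities that walks from $u$ and $v$ are grounded before reaching the midpoint. Then
$$j_e=1-\frac{(1-q^-)r^-+(1-q^+)r^+}{r^-+r^+}=\frac{q^-r^-+q^+r^+}{r^-+r^+}.$$
Each $r^\pm$ changes by a factor of at most $s$. So does each $q^\pm$, since it has the form $\mathbb E[1-\exp(-\sum_i C_i\tau_i)]$. Here $C_i$ is the total side conductance at $x_i$, and $\tau_i$ is the time spent there by the continuous-time walk on $\Pi$ stopped at the midpoint.

For (d), Equation (1) gives $\Phi(u)=\langle\theta^u,\mathbf 1\rangle-\|\theta^u\|^2$ and $\Phi(v)=\langle\theta^v,\mathbf 1-2\chi\rangle-\|\theta^v\|^2$. Orthogonality gives $\|\theta^u\|^2-\|\theta^v\|^2=\langle\chi,\theta^u+\theta^v\rangle$. Hence
$$\Phi(u)-\Phi(v)=\langle\chi-j,\mathbf 1-\chi\rangle=D(A)-\langle j,\mathbf 1\rangle.\qquad\square$$

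Testing (a) with a unit flow along a line containing $\Pi$ gives
$$k^2/(k+2n)\le D_n(u,v)\le k. \tag{3}$$

## 4 ALGORITHM FOR TREES

For $x\in A$ and a neighbor $y$, let $C_{xy}$ and $M_{xy}$ be the conductance and mean exit distance of the branch from $x$ through $y$. If $y\notin A$, both equal 1. Otherwise, the series and parallel laws give
$$c_{xy}=\sum_{z\sim y,\,z\ne x}C_{yz},\qquad C_{xy}=\frac{c_{xy}}{1+c_{xy}},\qquad M_{xy}=1+\frac1{c_{xy}}\sum_{z\sim y,\,z\ne x}C_{yz}M_{yz}. \tag{4}$$

**ALGORITHM 1: Exit Entropy Message Passing**

1. Root $A$ anywhere, and set $C=M=1$ on its boundary edges.
2. Working upward, evaluate (4) on edges pointing away from the root.
3. Working downward, evaluate (4) on the reverse edges. Obtain each sum by subtracting one term from the total at that node.
4. Return $\Phi(v)=\big(\sum_{y\sim v}C_{vy}M_{vy}-1\big)\big/\sum_{y\sim v}C_{vy}$ for every $v\in A$.

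The output agrees with (1), and the algorithm uses $O(|E(A)|)$ arithmetic operations.

## 5 MAIN RESULTS

### 5.1 Separating Two Suspects Whenever Possible

**Theorem 1.** *Fix $p\ge1$. For all $u\ne v$, $n\ge1$ and $t\in[8n,16n]$,*
$$\mathbf P_{u,t}\big(\Phi(v)\ge\Phi(u)\big)\le K\,D_n(u,v)^{-p}.$$

Summing over $v$ bounds the expected rank of the source. The next result shows that large contrast is necessary for any method.

**Theorem 2.** *For all $u\ne v$ and $n\geq 1$, with $D=D_n(u,v)$,*
$$e_n(u,v)\ge\max\Big\{\tfrac14e^{-K(D+D^3)},\ \tfrac12-K\sqrt D\Big\}.$$

Together, the two theorems give our main conclusion.

**Corollary 1.** *Consider any sequence of trees with degrees in $[2,\Delta]$, pairs of suspects, and values of $n$, with the age uniform on $[8n,16n]$. The following are equivalent:*

1. *Some method identifies the source among the two suspects with error tending to zero.*
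2. *Choosing the suspect of larger exit entropy has error tending to zero.*
3. *$D_n(u,v)\to\infty$.*

### 5.2 Bounded Error on Expanding Trees

A *chain* is a path all of whose nodes have degree two in $\mathcal G$.

**Theorem 3.** *Fix $b$ and $p$. If every chain has at most $b$ nodes, then for all $u$, $t\ge0$ and $r\ge1$,*
$$\mathbf P_{u,t}\big(d(u,\hat v)\ge r\big)\le Kr^{-p}.$$
*If chains are arbitrarily long, then every estimator $\tilde v$ has $\sup_{u,t}\mathbf P_{u,t}(d(u,\tilde v)\ge r)\ge1/2$ for every $r$.*

In the first case, a ball around $\hat v$ is a confidence set whose size does not grow with the epidemic. This covers the asymmetric example of [8].

### 5.3 Optimal Exponents on Geometric Trees

We first explain why detection at the root is not a sufficient criterion.

**Proposition 2.** *Suppose an estimator returns $o$ with probability tending to one when the source is $o$, as the infection size tends to infinity. Then the same holds for every fixed source $u$.*

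*Proof.* Under source $u$, let $B$ be the finite infected set at the moment $o$ is infected. The epidemic from $o$ passes through each possible $B$ with positive probability. By the Markov property, the probability of not returning $o$ tends to zero when the epidemic starts from $B$. Average over $B$ by dominated convergence. □

Now let $\mathcal G$ be spherically symmetric about a root, with $\nu(l)$ nodes at depth $l$. Assume
$$b_1l^\alpha\le\nu(l)\le b_2l^\alpha\qquad(l\ge1)$$
for fixed $\alpha\ge0$ and $b_1,b_2>0$. Put $w(x)=n$ for $x\ge n$, and for $1\le x\le n$ put
$$w(x)=\begin{cases}x^\alpha n^{1-\alpha},&\alpha<1,\\ x\ln(en/x),&\alpha=1,\\ x,&\alpha>1.\end{cases}$$
For a node $u$ at depth $r$, let $\sigma\ge1$ be the unique solution of $\sigma^2=w(r+\sigma)$.

**Theorem 4.** *Fix $\varepsilon>0$ and $p\ge1$. On such a tree, the following hold for every $u$ and $n$.*

(a) *For $t\in[8n,16n]$ and $\lambda\ge1$, $\ \mathbf P_{u,t}\big(d(u,\hat v)\ge\lambda\sigma^{1+\varepsilon}\big)\le K\lambda^{-p}$.*

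(b) *Let $v$ be a descendant of $u$ at distance $\lceil\sigma\rceil$, and let the age be uniform on $[8n,16n]$. Under at least one of these two sources, any given estimator errs by at least $\sigma/2$ with probability at least $c$.*

For a fixed source, the scales are as follows.

| Growth exponent | Scale $\sigma$ as $t\to\infty$ |
|---|---|
| $0\le\alpha<1$ | $t^{(1-\alpha)/(2-\alpha)}$ |
| $\alpha=1$ | $\ln t$ |
| $\alpha>1$ | bounded |

The threshold for detection at the root is $\alpha=0$ [15]. On these trees, the threshold for locating an unknown source with bounded error is $\alpha=1$.

## 6 PROOFS

### 6.1 Proof of Theorem 1

Root the tree at the source $u$. An infected node $z$ has age $a_z=t-T_z$. For an edge $e$ with infected tail, let $a_e$ be the age of that tail, and call $e$ *crossed* if $X_e\le a_e$. Put
$$\ell_e=\min(X_e,a_e),\qquad \epsilon_e=\mathbf 1\{e\text{ crossed}\}-\ell_e .$$
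Both are set to zero when the tail is uninfected. We write $e\le y$ if the edge $y$ belongs to the branch of $e$, including $y=e$. The norm $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

Call a rooted tree *admissible* if every node has between 1 and $\Delta$ children. We use two lemmas, whose proofs follow that of the theorem.

**Lemma 1.** *Infect an admissible tree from its root for time $a$. Let $m^-$ and $m^+$ be the least and greatest depths of an uninfected node with an infected parent. Call the outcome* regular *if*
$$(1+a)/(8\Delta)\le m^-\le m^+\le 8\Delta(1+a).$$
*It is irregular with probability at most $2e^{-a/4}$. Moreover, $\kappa=\max\{m^+/(1+a),(1+a)/m^-\}$ satisfies $\|\kappa\|_q\lesssim1$ for every $q$.*

The second lemma concerns a snapshot-dependent flow $g$ in either of two settings.

- **Pair setting:** the tree is $\mathcal G$, $S=A\cup\Pi$, and $g=P\chi$.
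- **Single setting:** the tree is admissible, $\Pi=\{u\}$, $S=A$, and $g=\theta^u$.

Define the noise $\mathcal N=\sum_eg_e\epsilon_e$. We have $\sum_e g_e\ell_e=\int_0^t\sum_{y\in\partial A_s}g_y\,ds$. By flow conservation, this equals $0$ in the pair setting and $t$ in the single setting. Therefore
$$\mathcal N=\sum_{e\text{ crossed}}g_e-\text{constant}, \tag{5}$$
which is a function of the set $A$.

**Lemma 2.** *Suppose $H\ge1$ is deterministic and $\big\|\,\|g\|^2+\sum_{e\in\Pi}\ell_eg_e\big\|_q\lesssim H$ for every $q$. Then $\|\mathcal N\|_q\lesssim\sqrt H$ for every $q$.*

To prove Theorem 1, work in the pair setting. We may assume $D=D_n(u,v)\ge1$. On $\{v\in A\}$ the boundary values of $g$ sum to zero, so Proposition 1(d) and (5) give
$$\Phi(u)-\Phi(v)=D(A)-\mathcal N. \tag{6}$$
We show that Lemma 2 applies with $H=D$, and that
$$\mathbf P_{u,t}\big(v\in A,\ D(A)<cD\big)\lesssim D^{-p}. \tag{7}$$

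*Case $k\le n$.* Outside an event of probability $O(ne^{-n})$, we have $T_v\le4n$ and every side branch is regular. The side branches then have ages in $[4n,16n]$. By (2), their resistances are comparable to $R_e(n)$.

By Proposition 1(b), $g_e\asymp\bar j_e$ on $\Pi$, where $\bar j$ is the deterministic circulation defining $D$. Hence $D(A)\asymp D$ and $\sum_\Pi\ell_eg_e\lesssim\sum_\Pi X_e\bar j_e$. The last sum has $L^q$ norm $O(D)$. On the exceptional event, use $\|g\|^2+\sum_\Pi\ell_eg_e\le k+t\le17n$. Since $D\le n$, both claims follow.

*Case $k>n$.* Now $D\asymp k$ by (3), and $\|g\|^2+\sum_\Pi\ell_eg_e\le17k$. Extend $\Pi$ by a fixed ray at each end. The numbers $N_1,N_2$ of infected nodes on these rays are each dominated by a Poisson variable of mean $16k$. On $\{v\in A\}$, Proposition 1(a) gives $D(A)\ge k^2/(k+2+N_1+N_2)$. As $\mathbf P(N_i>64k)\le e^{-k}$, we obtain (7).

Finally, Lemma 2 and Markov's inequality give $\mathbf P(\mathcal N\ge cD)\lesssim D^p/D^{2p}$. Together with (6) and (7), this proves Theorem 1. □

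**Proof of Lemma 1.** A sum of $m$ delays exceeds $a$ with probability at most $2^me^{-a/2}$. It is at most $a$ with probability at most $a^m/m!$. Union bounds over depth $m$ give
$$\mathbf P(m^-\le m)\le(2\Delta)^me^{-a/2},\qquad \mathbf P(m^+>m)\le\frac{(\Delta a)^m}{m!}\le e^{e\Delta a-m}.$$
Both assertions follow, using also $m^-\ge1$. □

**Proof of Lemma 2.** Every sum below is bounded by a polynomial in $|A|$ whose coefficients may depend on $t,k,H$. So all expectations are finite and sums may be exchanged.

*Step 1: Irregularity along a route.* For an infected node $z$, apply Lemma 1 to the subtree below $z$, and set
$$Y_z=(1+a_z+m_z^+)\,\mathbf 1\{\text{that subtree is irregular}\}.$$
Then $\mathbb E[Y_z^q\mid a_z]\lesssim e^{-ca_z}$. For $y\in\partial A$, put $\rho_y=1+\max Y_z$, where $z$ ranges over the nodes from $u$ to the tail of $y$.

For such a node $z$, let $m$ count the edges from $z$ down to and including $y$. Since $m_z^-\le m\le m_z^+$, we obtain
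$$a_z+m_z^+\lesssim m\rho_y,\qquad \sum_{e\le y}(1+a_e)^{-2}\lesssim\rho_y. \tag{8}$$
For the second bound, a regular $z$ contributes $O(m^{-2})$. An irregular $z$ has $m\le Y_z<\rho_y$, so there are at most $\rho_y$ of them.

*Step 2: Decoupling the weights from a branch.* For an edge $e$ in a side branch, let $U_e$ be the absolute potential at the node where that side branch meets $\Pi$. Set $U_e=0$ for edges of $\Pi$. Define
$$\pi_e=|g_e|(H+U_e),\qquad \pi=\sum_{y\in\partial A}\pi_y .$$
By Proposition 1(c), or directly in the single setting, $\pi\le3H+\|g\|^2$. Thus $\|\pi\|_q\lesssim H$. Also, if $e\notin\Pi$ has an infected tail, then $\pi_e=\sum_{y\in\partial A,\,y\ge e}\pi_y$.

Fix such an $e$, and let $\mathbb E_e$ denote expectation given all delays outside its branch. The branch affects $g_e$ and $U_e$ only through its resistance $R$.

Changing $R$ by a factor of at most $s$ changes each of $|g_e|$ and $U_e$ by a factor of at most $s$. Indeed, Thévenin's theorem gives $|g_e|=\zeta/(r+R)$ and $U_e=\zeta_0R_0/(r_0+R_0)$. Here $R_0$ is the resistance of the side branch containing $e$, and $\zeta,r,\zeta_0,r_0\geq 0$ do not depend on $R$. The resistance $R_0$ itself changes by a factor of at most $s$. In the single setting, a branch may be the only route to the ground. The corresponding formula then becomes $|g_e|=1$ or $U_e=R_0$.

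By (2), $R$ is within a factor $2\kappa$ of $R_e(\lceil1+a_e\rceil)$, where $\kappa$ is given by Lemma 1 for this branch. So either weight $Q\in\{\pi_e,g_e^2\}$ is within a factor $4\kappa^2$ of a number $Q^\circ$ determined outside the branch. In particular, $\mathbb E_eQ\gtrsim Q^\circ$. Cauchy–Schwarz now gives, for any $Z\ge0$,
$$\mathbb E_e[QZ]\lesssim(\mathbb E_eZ^2)^{1/2}\,\mathbb E_eQ. \tag{9}$$

*Step 3: Weighted moments.* Put $\beta_y=(H+U_y)^{-1}\sum_{e\le y}\ell_e|g_e|$. We claim that for every $q\ge2$,
$$\mathbb E\sum_{y\in\partial A}\pi_y(\rho_y^q+\beta_y^q)\lesssim H. \tag{10}$$

Write $I_q=\mathbb E\sum_y\pi_y\rho_y^q$. Then
$$I_q\lesssim\mathbb E\Big[\pi\big(1+\max_{z\in\Pi\cap A}Y_z^q\big)\Big]+\mathbb E\sum_{e\notin\Pi,\ e\text{ crossed}}\pi_eY_{\mathrm{head}(e)}^q .$$
The positive infection times along $\Pi$ are points of a rate-one Poisson process. Hence $\mathbb E\sum_{z\in\Pi\cap A}Y_z^{2q}\lesssim1$, and the first term is $O(H)$ by Cauchy–Schwarz.

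For the second term, use (9) with $Z=Y^q_{\mathrm{head}(e)}\mathbf 1\{e\text{ crossed}\}$. We have
$$\mathbb E_eZ^2\lesssim\int_0^{a_e}e^{-x}e^{-c(a_e-x)}dx\lesssim(1+a_e)^{-4}.$$
So this term is at most a constant times
$$\mathbb E\sum_y\pi_y\sum_{e\le y}(1+a_e)^{-2}\lesssim I_1,$$
by (8). Hölder's inequality yields $I_q\lesssim H+I_q^{1/q}H^{1-1/q}$, and therefore $I_q\lesssim H$.

Next, the values $|g_e|$ with $e\le y$ and $e\notin\Pi$ sum to $U_y$. Jensen's inequality gives
$$\sum_y\pi_y\beta_y^q\lesssim\pi\Big(H^{-1}\sum_{e\in\Pi}\ell_eg_e\Big)^q+\sum_{e\notin\Pi}\ell_e^qg_e^2 .$$
The first term has mean $O(H)$ by hypothesis. So does the second, by (9) with $Z=X_e^q$. This proves (10).

*Step 4: The effect of one more infection.* Let a superscript $y$ denote a value after the head of $y\in\partial A$ is added to $A$, with the constant in (5) held fixed. We claim
$$|\mathcal N^y-\mathcal N|+\Big|\sum_{e\le y}\ell_e(g_e^y-g_e)\Big|\lesssim|g_y|\,\rho_y. \tag{11}$$
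If $y\in\Pi$, then $g$ is unchanged and $\mathcal N$ increases by $g_y$.

Otherwise, the addition amounts to raising the resistance of $y$ from $1$ to $1+\delta$, where $1/\delta$ is the number of children of its head. Currents minimize energy among flows with a given divergence. The first-order condition gives, on $E(S)$,
$$g^y=g-\delta g_y^y\,P\mathbf 1_y .$$
In particular $|g_y^y|\le|g_y|$. Writing $P_{ey}$ for the entries of $P\mathbf 1_y$, it suffices to prove
$$\sum_{e\le y}\ell_e|P_{ey}|+\Big|\sum_{e\text{ crossed}}P_{ey}\Big|\lesssim\rho_y. \tag{12}$$

Let $x$ be the tail of $y$, and let $\omega$ be the exit distribution on $\partial S$ from $x$. Then
$$P\mathbf 1_y=\mathbf 1_y-\theta^x=\sum_{y'\ne y}\omega(y')\gamma_{y'},$$
where $\gamma_{y'}$ is the unit flow along the path entering by $y'$ and leaving by $y$. Let $z$ be the node of this path nearest to $u$. Let $m(y')$ count its edges from $z$ down to and including $y$.

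The unit flow along the path from $u$ through $y$ has gradient part $\theta^u$. By symmetry of $P$,
$$\sum_{y'\ne y}\omega(y')\,m(y')=\sum_{e\le y}P_{ey}=1-\theta_y^u\le1 .$$
The $m(y')$ values of $\ell_e$ below $z$ sum to $a_z$. The signed number of crossed edges in $\gamma_{y'}$ is at most $m_z^+$ in absolute value. By (8), the left side of (12) is $O\big(\sum_{y'}\omega(y')m(y')\rho_y\big)=O(\rho_y)$, as required.

*Step 5: Integration by parts.* For a polynomially bounded function $F$ of the snapshot,
$$\mathbb E[\epsilon_eF]=\mathbb E\Big[\ell_e\sum_{y\in\partial A,\ y\ge e}(F^y-F)\Big]. \tag{13}$$
To see this, condition outside the branch of $e$, and write $a=a_e$. Let $F_0$ be the value of $F$ when $e$ is uncrossed. Let $f(s)$ be its mean when the head of $e$ has age $s$. The left side is
$$\int_0^a(1-x)e^{-x}f(a-x)\,dx-ae^{-a}F_0=ae^{-a}\big(f(0)-F_0\big)+\int_0^axe^{-x}f'(a-x)\,dx .$$
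The first term is the contribution of $y=e$ to (13). By the forward equation of the SI process, the integral is the contribution of the remaining $y$.

Let $p\ge1$ be an integer. Apply (13) to $F=g_e\mathcal N^{2p-1}$ and sum over $e$:
$$\mathbb E\mathcal N^{2p}=\mathbb E\sum_y\sum_{e\le y}\ell_e\Big[g_e\big((\mathcal N^y)^{2p-1}-\mathcal N^{2p-1}\big)+(g_e^y-g_e)(\mathcal N^y)^{2p-1}\Big].$$
Set $N_*=1+|\mathcal N|$ and $\Xi=H^{-1}\sum_y\pi_y(1+\beta_y)\rho_y^{2p}$. By (11), $|\mathcal N^y|\lesssim\rho_yN_*$. Using (11) again, together with $|g_y|\le\pi_y/H$, we get
$$\mathbb E\mathcal N^{2p}\lesssim\mathbb E\big[\Xi\,(HN_*^{2p-2}+N_*^{2p-1})\big]. \tag{14}$$

All moments of $\Xi$ are bounded. Indeed, Hölder's inequality gives
$$\Xi^q\le(\pi/H)^{q-1/2}\Big(H^{-1}\sum_y\pi_y(1+\beta_y)^{2q}\rho_y^{4pq}\Big)^{1/2},$$
and the right side has bounded mean by Cauchy–Schwarz and (10). With $s=\|N_*\|_{2p}$, Equation (14) now gives $s^{2p}\lesssim Hs^{2p-2}+s^{2p-1}$. Hence $s\lesssim\sqrt H$. □

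### 6.2 Proof of Theorem 2

The argument rests on the fact that a branch of small conductance reveals little about its age.

**Lemma 3.** *Let $\mu_a$ be the law of the infected part of the branch of $e$ when its tail has age $a$. Let $C=1/R_e(n)$. For $a\ge4n$ and $h\ge0$, the relative entropy satisfies*
$$\mathrm{KL}(\mu_a\,\|\,\mu_{a+h})\le C(h^2+3h).$$

Let $\mathbf P_u,\mathbf P_v$ be the snapshot laws with uniform age, and let $\mathcal A=\sum_A\sqrt{\mathbf P_u(A)\mathbf P_v(A)}$ be their affinity. We use the standard bounds
$$e_n\ge\tfrac12\big(1-\sqrt{1-\mathcal A^2}\big)\ge\mathcal A^2/4 .$$
It therefore suffices to show $\mathcal A\ge e^{-K(D+D^3)}$.

If $k>n$, the snapshot $A=\Pi$ has probability at least $(2k)^{-k}e^{-16n\Delta(k+1)}$ under either source. This suffices, since $D\ge k/3$. Assume from now on that $k\le n$.

Take $j$ and $V_i$ in the network defining $D$, and let $m$ minimize $|V_m|$. We first bound
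$$J=\sum_{e\text{ side}}\frac{(i(e)-m)^2}{R_e(n)}.$$
The potential drop across an edge of $\Pi$ is $1-j_e\ge0$. The number $L$ of path edges with $j_e>1/2$ is at most $2D$. Since $|V_i-V_m|\le2|V_i|$, we have $|i-m|\le L+4|V_i|$.

If $|V_i|\ge1/4$, this gives $|i-m|\le4(1+L)|V_i|$. If $|V_i|<1/4$, every edge between $x_i$ and $x_m$ has $j_e>1/2$. There are at most $L$ such indices $i\ne m$, each with $|i-m|\le L$. Proposition 1(c) therefore gives
$$J\le16(1+L)^2D+\Delta L^3\lesssim D+D^3. \tag{15}$$

Give $\Pi$ the same delays under both sources, and let $T_i$ be their partial sums from $u$. Match age $t$ under $u$ with age $t'=t+T_k-2T_m$ under $v$. The proportion of $t\in[8n,16n]$ for which $t'$ also lies in this interval is at least $1-T_k/(8n)$. For such a pair, if $T_k\le4n$, the two ages of $x_i$ are at least $4n$ and differ by $h_i=2|T_i-T_m|$.

Affinity is multiplicative over independent branches and superadditive over mixtures. By Jensen's inequality it is at least $e^{-\mathrm{KL}/2}$. Lemma 3 thus yields
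$$\mathcal A\ge\mathbb E\Big[\Big(1-\frac{T_k}{4n}\Big)^+\exp\Big(-\sum_{e\text{ side}}\frac{h_{i(e)}^2+3h_{i(e)}}{2R_e(n)}\Big)\Big].$$
Both factors decrease in the path delays, and $\mathbb E(h_i^2+3h_i)\le14(i-m)^2$. The Harris and Jensen inequalities give $\mathcal A\ge(1-k/(4n))e^{-7J}$. By (3), $1-k/(4n)\ge e^{-k/(3n)}\ge e^{-D}$. Now (15) completes the proof. □

**Proof of Lemma 3.** Ground the branch at depth $n$. For an edge $f$ in the truncated branch, let $C_f$ be the conductance of its branch. Let $c_f$ be the sum of these conductances over its children, with $c_f=\infty$ at the last level. Then $C_f=c_f/(1+c_f)\ge1/n$.

We lengthen the delays from the top down. The edge $e$ receives a debt $h$. An edge $f$ that receives debt $z$ adds $\varphi(X_f)\in[0,z]$ to its delay and passes the remainder to each child. The rule is
$$\varphi(X_f)=\begin{cases}z,&c_f>1\text{, or }f\text{ is uncrossed at time }a\text{ under the original delays},\\ z(1-e^{-c_fX_f}),&\text{otherwise.}\end{cases}$$
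No infection is postponed by more than $h$, and each one after time $a$ is postponed by exactly $h$. So the new snapshot at time $a+h$ has law $\mu_a$.

Given the ancestors' delays, $x\mapsto x+\varphi(x)$ is strictly increasing and piecewise smooth. By data processing and the chain rule, the relative entropy is at most the sum over edges of $\mathbb E[\varphi-\ln(1+\varphi')]$.

If $c_f>1$, the conditional cost is $z\le2C_fz$, and no debt remains. Otherwise, let $r$ be the age of the tail of $f$ at time $a$ under the original delays. We may assume $r\ge0$, since otherwise $z=0$. Integration by parts gives $\mathbb E\varphi=\mathbb E\varphi'+ze^{-(1+c_f)r}$. Hence the conditional cost is at most
$$\frac{c_f^2z^2}{2(1+2c_f)}+ze^{-r/2}. \tag{16}$$

The remaining debt satisfies $z'\le ze^{-c_fX_f}$. For $c_f\le1$,
$$\frac{c_f^2z^2}{2(1+2c_f)}+c_f\,\mathbb E(z'^2+2z')\le\frac{c_f^2/2+c_f}{1+2c_f}z^2+2C_fz\le C_f(z^2+2z).$$
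By induction from the last level, all costs other than the second terms in (16) total at most $C(h^2+2h)$.

If $f$ has $l$ proper ancestor edges $f'$, its second term has mean at most
$$he^{-a/2}\prod_{f'}\frac1{1/2+c_{f'}}\le he^{-a/2}\,2^l\prod_{f'}\frac1{1+c_{f'}}.$$
On each level, $\sum_fC_f\prod_{f'}(1+c_{f'})^{-1}=C$. Since $C_f\ge1/n$, these terms total at most $n2^ne^{-2n}Ch\le Ch$. □

### 6.3 Proof of Theorem 3

Suppose chains have at most $b$ nodes. Every branch then contains a binary tree whose edges are replaced by paths of at most $b+1$ edges. So its resistance to infinity is at most $R_*=2(b+1)$.

Root the tree at $u$. For an infected $z$, let $M_z$ be the mean exit distance of the walk confined to the subtree below $z$. Put $\xi_z=M_z-a_z$. In the single setting for this subtree, $\xi_z=\mathcal N+1$ and $\|g\|^2\le R_*$. By Lemma 2, all moments of $\xi_z$ are bounded, uniformly in the age.

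We first strengthen the upper tail: for every fixed $\gamma$,
$$\mathbf P(\xi_z>x\mid a_z)\lesssim e^{-\gamma x}\qquad(x\ge0). \tag{17}$$
The depth of the walk is a submartingale, so $M_z$ increases with the infected set. Set the delays in the first $m$ levels below $z$ to zero. This gives
$$\xi_z\le m+\sum_w\theta_w\xi_w^+ ,$$
where $w$ ranges over level $m$, the $\xi_w$ are independent and evaluated at age $a_z$, and $\theta_w$ is the current entering $w$ in the enlarged snapshot.

Let $\bar\theta_w$ be the corresponding deterministic current to infinity. Potentials increase as the grounded boundary recedes, and branch resistances lie in $[1,R_*]$. Hence $\theta_w\le R_*\bar\theta_w$. At a branching node, no child receives more than a fraction $R_*/(1+R_*)$ of the current. Hence $\sum_w\bar\theta_w^2\lesssim e^{-c_0m}$, where $c_0>0$ depends only on $b$.

The Marcinkiewicz–Zygmund inequality gives
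$$\Big\|\sum_w\bar\theta_w(\xi_w^+-\mathbb E\xi_w^+)\Big\|_q\lesssim e^{-c_0m/2}.$$
Thus $\mathbf P(\xi_z>m+K\mid a_z)\lesssim e^{-c_0qm/2}$ for every $q$, which proves (17).

Next, $\sum_{d(u,z)=l}\mathbb Ee^{-4\Delta T_z}\le4^{-l}$. Use (17) with $\gamma=8\Delta$, Markov's inequality, and a union bound. With probability $1-O(e^{-x})$, every infected $z$ satisfies
$$\xi_z\le x+T_z/2,\qquad T_z\ge\frac{d(u,z)}{4\Delta}-x .$$
On this event, both $M_z$ and $a_z$ are at most $t+2x-d(u,z)/(8\Delta)$.

Consider $v\in A$ at distance $k$ from $u$. Let $x_I$ be the node of $\Pi$ in whose side branch the walk from $v$ exits. Then
$$\mathbb E[k-I\mid A]=\sum_{e\in\Pi}|\theta_e^v|\le R_*,$$
because this sum is at most the potential at $v$. Given the side branch, the mean exit distance from $x_I$ is either $1+M_z$ for a child $z$, or $1\le1+a_{x_I}$. Consequently
$$\Phi(v)\le t+2x+K-k/(8\Delta).$$
On the other hand, $\Phi(u)\ge t-|\xi_u|-R_*$. Every maximizer therefore satisfies $d(u,\hat v)\lesssim1+x+|\xi_u|$. Taking $x$ to be a small multiple of $r$ proves the first assertion.

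For the second, choose $u,v$ at distance $k=2\lceil r\rceil$ in the middle of a chain of more than $k+2n$ nodes. Then $D_n(u,v)=k^2/(k+2n)\to0$ as $n\to\infty$, so $e_n\to1/2$ by Theorem 2. An estimate at distance less than $r$ from the source would identify it among $u$ and $v$. □

### 6.4 Proof of Theorem 4

An outward branch whose first edge ends at depth $x$ has resistance
$$R_e(n)=\nu(x)\sum_{l=x}^{x+n-1}\frac1{\nu(l)}\asymp w(x).$$
The function $w$ is nondecreasing, $w(x)/x$ is nonincreasing, and $w(x)\ge\min(x,n)$. In particular, $k/w(r+k)$ is nondecreasing in $k$.

(a) Let $d(u,v)=k\ge\sigma$. Each of $u$ and $v$ has a side branch of resistance $O(w(r+k))$. This is immediate for an outward branch. An inward branch has resistance at most $\min\{n,\ r+k+Kw(1)\}$, since it reaches the root and continues through another outward branch.

Send a unit flow in through one of these branches, along $\Pi$, and out through the other. Proposition 1(a) gives
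$$D_n(u,v)\gtrsim\min\{k,\ k^2/w(r+k)\}\ge k/\sigma .$$

There are $O(k^{\alpha+1})$ nodes within distance $k$ of $u$. For $k\ge r/2$, they all have depth at most $3k$. For $k<r/2$, they descend from one node at depth $r-k$, which has $O(1)$ descendants on each of the next $2k$ levels.

Apply Theorem 1 with exponent $q>\alpha+1$, and sum over dyadic ranges of $k\ge\lambda\sigma^{1+\varepsilon}$. The probability in (a) is at most
$$K\lambda^{\alpha+1-q}\,\sigma^{(1+\varepsilon)(\alpha+1)-\varepsilon q}.$$
For large $q$, this is at most $K\lambda^{-p}$.

(b) Let $k=\lceil\sigma\rceil$. In the minimum of Proposition 1(a), choose a potential that vanishes at $u$, has gradient $\chi$ on $\Pi$, and is harmonic in the side branches. This gives
$$D_n(u,v)\le\sum_{e\text{ side}}\frac{i(e)^2}{R_e(n)}.$$
For $s\ge1$, only $O(1)$ side edges have $s\le i(e)<2s$, because $\nu(r+2s)/\nu(r+s)$ is bounded. Summing over powers of two,
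$$D_n(u,v)\lesssim\sum_{s\le k}\frac{s^2}{w(r+s)}\le\frac{2k^2}{w(r+k)}\le8 .$$
Theorem 2 gives $e_n(u,v)\ge c$. An estimate at distance less than $\sigma/2$ from the source would identify it among $u$ and $v$, which proves (b). □

## 7 CONCLUSION

On leafless trees of bounded degree with exponential spreading times, one linear-time entropy separates two possible sources with vanishing error whenever any method can. It also achieves uniformly bounded error wherever that is possible, and the optimal localization exponents on spherically symmetric geometric trees.

The pairwise result identifies when the error vanishes, but does not match the optimal rate at which it does so. For trees that combine exponential growth with arbitrarily long chains, we prove only the pairwise guarantee. Definition 1 also makes sense on networks with leaves, unbounded degrees or cycles, where its performance remains open.
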